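\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sk}{\mathcal S_K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Mc}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The memory of online portfolio allocation under transaction fees:\\ a sharp exponent for smooth i.i.d.\ markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much an online allocation algorithm must remember in order to come within $\eps$ of the optimal growth rate under a proportional fee. Returns are i.i.d.\ with unknown law. We assume that the log-returns have a density with $s\ge1$ derivatives and Gaussian-type bounds, and that the optimal policy keeps all weights away from zero.

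Without fees, or with two assets, or with log-normal returns, $O(\ln(1/\eps))$ bits are enough. With any positive fee and $K\ge3$ assets, and provided the bounds defining the class are loose enough, the number of bits required is $\eps^{-(K-2)/(K+1+2s)}$ up to logarithmic factors. The hard markets are arbitrarily close to a log-normal one. The matching algorithm uses only observed prices, but it relies on exhaustive search.

Consequently, no algorithm whose decisions are uniformly Lipschitz functions of a bounded finite-dimensional state is growth optimal on this class. This applies to the gradient flow method Onflow and to every extension of it of this form.
\end{abstract}

\section{Motivation and literature review}

In an i.i.d.\ market without fees, the best long run growth is obtained with a constant allocation (Kelly, 1956). Learning it means learning $K-1$ numbers, and many online algorithms are built accordingly. After the universal portfolio of Cover (1991), Helmbold et al.\ (1998) gave a multiplicative update whose only state is the current allocation. A recent preprint (arXiv:2612.38058) obtains even logarithmic regret with a memory independent of the horizon.

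Turinici and Brugi\`ere (2023) keep this economy of means in the presence of fees. Their algorithm Onflow moves a softmax allocation along a gradient flow that includes the trading cost. They prove a convergence result for log-normal assets without fees, and they leave open the case of positive fees and non-Gaussian returns. Behind that question lies a more general one: can \emph{any} algorithm with a small state reach the optimal growth rate net of fees?

Blum and Kalai (1999) compete under fees with constant allocations, but these are no longer optimal. The optimal policy has a no-trade region (Davis and Norman, 1990; Akian et al., 2001). For known laws in discrete time see Gy\"orfi and Vajda (2008) and Palczewski and Stettner (2008). Universal strategies were studied by Iyengar and Cover (2000) and Iyengar (2005), and two-asset threshold rules by Vanli et al.\ (2016). With more assets the region has no general closed form, even for small fees (Possama\"i et al., 2015; Ekren et al., 2018). The lack of a formula, however, does not prevent a few parameters from describing it. Learning with finite memory goes back to Hellman and Cover (1970), and was considered for portfolios by Tavory and Feder (2008). We know of no earlier memory lower bound caused by fees.

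We answer the question negatively for three or more assets, and we find the exponent of the required memory. The upper bound adapts tools of approximation theory: Maurey's sampling argument as used by Barron (1993), and the separate treatment of low and high frequencies of DeVore and Temlyakov (1995). The lower bound is close in spirit to the entropy bounds for shallow ReLU networks of Siegel and Xu (2024). Here the analogue of the activation function is the gradient of a value function. It depends on the unknown law through a nonlinear equation, and its averages matter only along a free boundary.

Section~\ref{sec:def} gives the definitions. Section~\ref{sec:theory} contains the main theorem and its proof. Section~\ref{sec:disc} draws the consequences for gradient methods, and Section~\ref{sec:concl} concludes.

\section{Finite memory algorithms: intuition and formal definition}\label{sec:def}

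There are $K\ge2$ assets, and $d=K-1$. Prices are expressed in units of the last asset, so the price relatives are $f_t=(e^{r_{t,1}},\dots,e^{r_{t,d}},1)$. The vectors $r_t\in\R^d$ are i.i.d.\ with density $\rho$. The market is \emph{log-normal} if $\rho$ is Gaussian. Allocations belong to the unit simplex $\Sk$. During one period an allocation $y$ drifts to
\[
y\circ f=\frac{y\odot f}{\ip yf},
\]
where $\odot$ is the entrywise product. Let $S(h)\in\Sk$ be the softmax of $(h,0)$, for $h\in\R^d$. Then $S(h)\circ f=S(h+r)$.

Each purchase or sale is charged at the rate $\xi\in[0,1)$. Holdings $X\in\R_+^K$ can thus be exchanged for $Y\in\R^K_+$ if $|Y|_1+\xi|Y-X|_1\le|X|_1$. Put $\kappa=(1+\xi)/(1-\xi)$, and let
\[
\Cc=\{p\in\R_+^K:\ \max_kp_k\le\kappa\min_kp_k\}
\]
be the cone generated by $[1-\xi,1+\xi]^K$. The constraint says that $Y-X$ lies in the polar cone $\Cc^\circ=\{n:\ip pn\le0\ \forall p\in\Cc\}$. Moving from allocation $x$ to allocation $y$ therefore multiplies wealth by $e^{-\Gamma(x,y)}$, where
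\[
\Gamma(x,y)=\max_{z\in[1-\xi,1+\xi]^K}\ln\frac{\ip zy}{\ip zx}\in[0,\ln\kappa].
\]
The function $\Gamma$ is Lipschitz. To first order in $\xi$ it is the cost $\xi|y-x|_1$ used for Onflow. If $\pi_t$ is chosen before $f_t$ is known and $x_t=\pi_t\circ f_t$, the wealth satisfies
\[
\ln\mathcal V_T=\sum_{t=1}^T\big[\ln\ip{\pi_t}{f_t}-\Gamma(x_t,\pi_{t+1})\big].
\]

\subsection{Dynamic programming framework}

The Bellman equation is
\begin{equation}\label{bell}
w(Y)=\E\,v(Y\odot f)-g,\qquad v(X)=\max\{w(Y):\ Y-X\in\Cc^\circ\}.
\end{equation}
A solution consists of a constant $g$ and continuous concave functions $v,w$ on $\R_+^K\setminus\{0\}$ with $v(\lambda X)=v(X)+\ln\lambda$. On the simplex, the second equation reads $v(x)=\max_y[w(y)-\Gamma(x,y)]$.

Fix an integer $s\ge1$ and a number $B>K$, and set $\Oc=\{y\in\Sk:\min_ky_k\ge1/B\}$. The class $\Pc=\Pc(B)$ consists of the densities $\rho\in C^s(\R^d)$ such that:
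\begin{itemize}
\item[(H1)] $\rho(r)\ge B^{-1}e^{-B|r|^2}$, and $|\partial^\beta\rho(r)|\le Be^{-|r|^2/B}$ for $|\beta|\le s$;
\item[(H2)] equation \eqref{bell} has a solution whose maximizing allocations $y$ all lie in $\Oc$.
\end{itemize}
For each $\rho\in\Pc$ we fix such a solution. Remark~\ref{rem:H2} gives a simple sufficient condition for (H2).

Define $A(x,y)=v(x)-w(y)+\Gamma(x,y)\ge0$. Given the past, $\ln\ip{\pi_t}{f_t}+v(x_t)$ has mean $w(\pi_t)+g$. Hence every strategy satisfies
\begin{equation}\label{tele}
\E\ln\mathcal V_T=Tg-\sum_{t=1}^T\E A(x_t,\pi_{t+1})+\E[w(\pi_1)-w(\pi_{T+1})].
\end{equation}
So $g$ is the optimal growth rate among all strategies, including those that know $\rho$. The \emph{loss} of a strategy is
\begin{equation}\label{loss}
g-\liminf_{T\to\infty}\frac1T\E\ln\mathcal V_T=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E A(x_t,\pi_{t+1}).
\end{equation}

\subsection{Algorithms with $m$ bits of memory}

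Such an algorithm has a state $\theta_t$ in a set of at most $2^m$ elements, and acts by
\[
\pi_t=a_t(\theta_t),\qquad\theta_{t+1}=U_t(\theta_t,f_t).
\]
The measurable maps $a_t,U_t$ are arbitrary. They may depend on the date and on a random seed independent of the market, but not on $\rho$. Only the information carried from one date to the next is counted. The allocation is part of this information, since the digits of an exact real allocation could store anything.

For $\mathcal Q\subset\Pc$, let $M(\eps,\mathcal Q)$ be the least $m$ for which one algorithm has loss at most $\eps$ in every market of $\mathcal Q$.

\begin{remark}
The exponent can be guessed as follows. What must be remembered is the boundary of the no-trade region, a hypersurface of dimension $K-2$. Misplacing it by $\delta$ costs $\delta^2$. We shall see that the density can move $\eta^{-(K-2)}$ pieces of diameter $\eta$ almost independently, each by about $\delta=\eta^{s+(K+1)/2}$. Solving $\delta^2=\eps$ gives the answer.
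\end{remark}

\section{Theoretical memory results}\label{sec:theory}

We write $V(h)=v(e^{h_1},\dots,e^{h_d},1)$, and define $W$ from $w$ in the same way. In these softmax coordinates the first equation of \eqref{bell} is a convolution:
\begin{equation}\label{conv}
W(h)=\int V(h+r)\rho(r)\,dr-g.
\end{equation}
Put $Q=S^{-1}(\Oc)$. Since $\Gamma$ is Lipschitz, $v$ is Lipschitz on $\Sk$, and $V,W$ are Lipschitz on $\R^d$, uniformly over $\Pc$. Positive constants $c,C$ may change from line to line. They depend only on $K,s,\xi,B$ and, for item 3 below, on $\rho_0$.

\begin{theorem}\label{main}
Let $\alpha=\dfrac{K-2}{K+1+2s}$. The following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item If $\xi=0$ or $K=2$, then $M(\eps,\Pc)\le C\ln(1/\eps)$. For all $K$ and $\xi$, the same bound holds for the set of log-normal markets in $\Pc$.
\item If $\xi>0$ and $K\ge3$, then
\[
M(\eps,\Pc)\le C\eps^{-\alpha}\ln^K(1/\eps).
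\]
\item Let $\xi>0$ and $K\ge3$. Let $\rho_0$ be a Gaussian density in $\Pc(B_0)$ for some $B_0<B$; one exists whenever $B$ is large enough in terms of $K,s,\xi$. For every $C^s$ neighborhood $\mathcal U$ of $\rho_0$,
\[
M(\eps,\Pc)\ge M(\eps,\Pc\cap\mathcal U)\ge c\,\eps^{-\alpha}\ln^{-5}(1/\eps).
\]
Here the threshold on $\eps$ may depend on $\mathcal U$.
\end{enumerate}
The algorithms in items 1 and 2 are deterministic and do not use the date.
\end{theorem}

\subsection{Structure of the optimal policy}

For $\rho$ satisfying (H1) and $w\in C(\Oc)$, define
\[
(T_\rho w)(y)=\E\Big[\ln\ip yf+\max_{y'\in\Oc}\big(w(y')-\Gamma(y\circ f,y')\big)\Big],\qquad y\in\Oc.
\]
Call $w$ a \emph{restricted solution} if $T_\rho w-w$ is constant. For $\rho\in\Pc$, the function $w$ of (H2) is one. We write $\osc=\sup-\inf$.

\begin{lemma}\label{restr}
Under (H1) a restricted solution exists. If $w,\tilde w$ are restricted solutions for $\rho,\tilde\rho$, then
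\begin{equation}\label{doeb}
\osc_\Oc(\tilde w-w)\le C\osc_\Oc(T_{\tilde\rho}w-T_\rho w).
\end{equation}
If, for every $x\in\Sk$, all maximizers of $w-\Gamma(x,\cdot)$ on $\Oc$ have weights $>1/B$, then $\rho\in\Pc$.
\end{lemma}

\begin{proof}
By (H1), the laws of $y\circ f$ for $y\in\Oc$ dominate a common measure of mass $c$. Hence $\osc(T_\rho w-T_\rho w')\le(1-c)\osc(w-w')$. This gives existence, uniqueness up to a constant, and \eqref{doeb}.

In terms of holdings, $T_\rho$ maximizes over a jointly convex set of pairs $(X,Y)$ and then takes an expectation. It therefore preserves concavity. Iterating from $\ln|Y|_1$, we obtain concave $v$ and $w=\E v(\cdot\odot f)-g$ that solve \eqref{bell} with $Y$ restricted to the cone over $\Oc$. If the maximizers are interior to that cone, concavity makes them unrestricted maximizers. There are no others, because the set of maximizers is convex.
\end{proof}

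\begin{remark}\label{rem:H2}
Let $R(y)=\E\ln\ip yf$. Since $0\le\Gamma\le\ln\kappa$, a restricted solution has $\osc(w-R)\le\ln\kappa$. Its maximizers therefore satisfy $R(y)\ge\max_\Oc R-2\ln\kappa$. So (H2) holds for large $B$ as soon as
\[
\max_{\partial\Sk}R<\max_{\Sk}R-2\ln\kappa.
\]
This is true for small fees whenever the Kelly portfolio is interior. For an arbitrary fee it is true if $r_j=\lambda(G_j-G_K)$, with independent standard normal $G_k$ and $\lambda$ large. Indeed, the left side is then at most $\lambda\E\max_{k<K}G_k$, while $\max R\ge\lambda\E\max_{k\le K}G_k-\ln K$. This proves the existence claim in item 3.
\end{remark}

\begin{lemma}\label{reg}
Let $\xi>0$ and $\rho\in\Pc$.
\begin{itemize}
\item[(a)] On each compact subset of $(0,\infty)^K$, the derivatives of $w$ of orders one to three are bounded by $C$, and $\nabla^2w\le-cI$. The constants may depend on the subset.
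\item[(b)] The maximizer $Y(X)$ in \eqref{bell} is unique. It is the point $Y\in(0,\infty)^K$ characterized by
\begin{equation}\label{kkt}
p:=\nabla w(Y)\in\Cc,\qquad Y-X\in\Cc^\circ,\qquad\ip p{Y-X}=0.
\end{equation}
Moreover $\nabla v(X)=p$, and $Y,p$ are $C$-Lipschitz on $\{\frac12\le|X|_1\le2\}$.
\item[(c)] $|\nabla^2V|\le C$ almost everywhere, and for $h_0\in\R^d$ and $|a|\le1$,
\begin{equation}\label{besov}
\int_{|h-h_0|\le1}|\nabla^2V(h+a)-\nabla^2V(h)|^2\,dh\le Ce^{C|h_0|}|a|.
\end{equation}
\item[(d)] Put $y(x)=Y(x)/|Y(x)|_1$. The trading boundary $\Bc=\{y\in\mathring\Sk:\nabla w(y)\in\partial\Cc\}$ lies in $\Oc$, and contains $y(x)$ whenever $Y(x)\ne x$. For $\eta\le1$ it is covered by $C\eta^{2-K}$ balls of radius $\eta$.
\item[(e)] $A(x,y)\ge c|y-y(x)|^2$ for all $x,y\in\Sk$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As $v$ is concave and Lipschitz on $\Sk$, its Hessian there is a measure of mass at most $C$. Hence $\nabla^2V$ has mass at most $Ce^{C|h_0|}$ on the unit ball around $h_0$. In \eqref{conv}, put up to two derivatives on $V$ and the third on $\rho$. By (H1), this gives the upper bounds.

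Let $p=\nabla v(X)$ at a point of differentiability. Homogeneity gives $\ip pX=1$. Also $p\in\Cc$, because $v$ does not increase in the directions of $\Cc^\circ$. The tangent inequality at the point $X'/\ip p{X'}$ gives
\begin{equation}\label{expc}
v(X')\le v(X)+\ln\ip p{X'}.
\end{equation}
Set $q=f\odot\nabla v(Y\odot f)$, so that $q\ge0$ and $\ip qY=1$. Then $w(Y+u)\le w(Y)+\E\ln(1+\ip qu)$, and so $u^T\nabla^2w(Y)u\le-\E\ip qu^2$. Let $k$ maximize $|u_k|$. With probability at least $c$ we have $f_k\ge2K\kappa f_l$ for all $l\ne k$. On this event $q_k\ge2Kq_l$ and $q_k\ge1/|Y|_1$. Thus $|\ip qu|\ge q_k|u_k|/2\ge c|u|$.

(b) By (H2) and (a), the maximizer is interior and unique, and \eqref{kkt} is its first order condition. For $\frac12\le|X|_1\le2$ it lies in a fixed compact convex subset of the open orthant. Put $n=Y-X$. For two points $X,X'$, \eqref{kkt} gives $\ip{p-p'}{n-n'}\ge0$. Therefore
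\[
c|Y-Y'|^2\le-\ip{p-p'}{Y-Y'}\le-\ip{p-p'}{X-X'}\le C|Y-Y'|\,|X-X'|.
\]
So $Y$, $p$ and $n$ are Lipschitz. Also $v(X')\le w(Y)+\ip p{Y'-Y}\le v(X)+\ip p{X'-X}$. Thus $p$ is a continuous supergradient, hence the gradient.

(c) We use the parametrization of Minty (1962), $Z(X)=p+n$. By \eqref{kkt}, $p$ and $n$ are the projections of $Z$ on $\Cc$ and $\Cc^\circ$. Since $|Y-Y'|\le C|p-p'|$ and $X=Y-n$, the map $Z$ is bi-Lipschitz on $\{\frac12\le|X|_1\le2\}$. Its image is bounded.

As $F$ ranges over the faces of $\Cc$, the cones $F+(\Cc^\circ\cap F^\perp)$ tile $\R^K$. Their boundaries lie in a finite union $\mathcal H$ of hyperplanes. Let $P_F$ be the orthogonal projection on the span of $F$. When $Z$ is interior to the tile of $F$, we have $p=P_Fp$ and $P_FY=P_FX$. Differentiating gives, almost everywhere on that set,
\[
\nabla^2v(X)=\big(P_F\nabla^2w(Y)^{-1}P_F\big)^{-1}P_F,
\]
with the outer inverse taken on the span of $F$. By (a) and (b), the right side is a Lipschitz function of $X$.

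Now let $|X-X'|\le t$. Up to null sets, $|\nabla^2v(X)-\nabla^2v(X')|\le Ct$ unless $Z(X)$ is within $Ct$ of $\mathcal H$. These exceptional $X$ have measure at most $Ct$, and for them the difference is at most $C$. Finally, $V(h)=v(\lambda S(h))-\ln(\lambda S(h)_K)$. For $\lambda\in(\frac12,2)$, the map $(\lambda,h)\mapsto\lambda S(h)$ has bounded derivatives and Jacobian at least $ce^{-C|h|}$. Averaging over $\lambda$ proves (c).

(d) If $y\in\Bc$, then $Y(y)=y$ by \eqref{kkt}, so $y\in\Oc$. If $n\ne0$, then $p\in\partial\Cc$. The map $\nabla w$ sends $[1,2]\cdot\Bc$ in a bi-Lipschitz way into a bounded part of $\partial\Cc$. Hence $c\eta$-separated subsets of $[1,2]\cdot\Bc$ have $O(\eta^{1-K})$ points, and $\eta$-separated subsets of $\Bc$ have $O(\eta^{2-K})$ points.

(e) Let $Y=Y(x)$ and $Y'=e^{-\Gamma(x,y)}y$. Then $\ip p{Y'-Y}\le0$, so
\[
A(x,y)=w(Y)-w(Y')\ge w(Y)+\ip p{Y'-Y}-w(Y').
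\]
The right side is convex in $Y'$ and vanishes at $Y$. By (a) it is at least $c|Y'-Y|^2$ on a ball of fixed radius around $Y$. By convexity the same bound holds, with a smaller $c$, on bounded sets. Since $|y-y(x)|\le C|Y'-Y|$, (e) follows.
\end{proof}

\begin{lemma}\label{stab}
Let $\xi>0$ and $\rho,\tilde\rho\in\Pc$. For $x\in\Sk$ put $b=|(\nabla w-\nabla\tilde w)(\tilde Y(x))|$. Then
\begin{equation}\label{st}
|Y(x)-\tilde Y(x)|+|\nabla v(x)-\nabla\tilde v(x)|\le Cb,\qquad A(x,\tilde y(x))\le Cb^2.
\end{equation}
If $|\nabla W-\nabla\tilde W|\le\delta$ on $S^{-1}(\Bc\cup\tilde\Bc)$, then $A(x,\tilde y(x))\le C\delta^2$ for all $x$.
\end{lemma}

\begin{proof}
By \eqref{kkt}, $\ip{\nabla\tilde w(\tilde Y)}{Y-\tilde Y}\le0$. Strong concavity then gives
\[
0\le A(x,\tilde y(x))=w(Y)-w(\tilde Y)\le b|Y-\tilde Y|-c|Y-\tilde Y|^2.
\]
Together with $\nabla v(x)=\nabla w(Y)$, this proves \eqref{st}.

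For the last claim, note that $w-\tilde w$ is homogeneous of degree zero and equals $(W-\tilde W)\circ S^{-1}$ on the open simplex. If $\tilde Y\ne x$, then $\tilde y(x)\in\tilde\Bc$, so $b\le C\delta$. If $\tilde Y=Y=x$, there is nothing to prove. If $\tilde Y=x\ne Y$, then $y(x)\in\Bc$, and \eqref{st} with the roles exchanged gives $|Y-x|\le C\delta$. Since $\ip{\nabla w(Y)}{Y-x}=0$, Taylor's formula gives $A(x,x)=w(Y)-w(x)\le C\delta^2$.
\end{proof}

\subsection{Upper bounds}

A short list of policies is enough, because it can be searched online.

\begin{lemma}\label{search}
Let $\phi_1,\dots,\phi_J:\Sk\to\Oc$ be measurable. Suppose that for each $\rho\in\mathcal Q$ some $j$ satisfies $\sup_xA(x,\phi_j(x))\le\eps$. Then a deterministic algorithm with $C(\ln J+\ln(1/\eps))$ bits, which does not use the date, has loss at most $C\eps$ on $\mathcal Q$.
\end{lemma}

\begin{proof}
Round the values of the $\phi_j$ to an $\eps$-net of $\Oc$. This changes $A$ by at most $C\eps$. A \emph{block} of policy $j$ lasts $\lceil1/\eps\rceil$ periods. It starts at a fixed point of the net, follows $\phi_j$, and returns to that point with its last trade. Let $g_j$ be its expected log-gain per period. By \eqref{tele}, $\max_jg_j\ge g-C\eps$ and $\min_jg_j\ge g-C$.

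The algorithm works in cycles. During a cycle it simulates each policy in turn on $\lceil C\eps^{-4}\ln(2J/\eps)\rceil$ fresh blocks. It adds up the simulated one-period gains, clipped to $[-1/\eps,1/\eps]$ and rounded to multiples of $\eps$, and it keeps the best score and its index. The gains have bounded second moments, so clipping and rounding bias them by at most $C\eps$. By Hoeffding's inequality, the winner has $g_j\ge g-C\eps$ with probability at least $1-\eps$.

Meanwhile the real portfolio runs blocks of the winner of the previous cycle. From the second cycle on, its expected gain per period is at least $g-C\eps$. The state consists of three indices, two net points, two scores and two counters.
\end{proof}

\noindent\textbf{Proof of item 1.} If $\xi=0$, then $A(x,y)=\max R-R(y)$. Apply Lemma~\ref{search} to the constant maps with values in a $c\eps$-net of $\Oc$.

In the other cases we attach a code word to each market. For each word that occurs, we list the optimal map $\tilde y(\cdot)$ of one market with that word.

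Let $K=2$ and $\xi>0$. Record the $O(1)$ intervals of a grid of mesh $\delta=c\sqrt\eps$ that meet $S^{-1}(\Bc)$, and the values of $W'$ at their centers to accuracy $\delta$. This takes $C\ln(1/\eps)$ bits, and Lemmas~\ref{stab} and \ref{search} apply.

For Gaussian densities, (H1) confines the mean and covariance to a compact set of nondegenerate parameters. Record them to accuracy $c\eps$. Two markets with the same word have $\int(1+|r|)|\rho-\tilde\rho|\,dr\le Cc\eps$. As $V$ is Lipschitz, \eqref{doeb} gives $A(x,\tilde y(x))\le\osc_\Oc(w-\tilde w)\le\eps$ when $c$ is small. \qed

\medskip\noindent\textbf{Proof of item 2.} Let $\eta$ be small, $L=\ln(1/\eta)$ and $\delta=\eta^{s+(K+1)/2}$. Fix a cube $Q'$ containing the unit neighborhood of $Q$. We first show that on $Q'$ each partial derivative has an expansion
\begin{equation}\label{barron}
\partial_jW(h)=\sum_kc_ke^{\mathrm i\ip kh},\qquad\sum_k|c_k|\le C,\qquad\sum_{|k|>\lambda}|c_k|\le C\lambda^{-s-3/2}\quad(\lambda\ge1),
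\end{equation}
where $k$ runs over a fixed lattice.

Take $\chi_0\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Take $\chi_1\in C_c^\infty$ equal to one on $Q'+[-1,1]^d$. For $n\in\mathbb Z^d$, set $\rho_n=\chi_0\,\rho(n+\cdot)$ and $G_n=\chi_1\,\partial_jV(n+\cdot)$. On $Q'$,
\[
\partial_jW(h)=\sum_n\int G_n(h+r)\rho_n(r)\,dr.
\]
Regard these functions as defined on one large torus. By \eqref{besov}, $\|\nabla G_n(\cdot+a)-\nabla G_n\|_2^2\le Ce^{C|n|}|a|$. Apply Parseval's identity and average over $|a|\le1/\lambda$. This gives the first of the bounds
\[
\sum_{|k|>\lambda}|\hat G_n(k)|^2\le Ce^{C|n|}\lambda^{-3},\qquad\sum_{|k|>\lambda}|\hat\rho_n(k)|^2\le Ce^{-c|n|^2}\lambda^{-2s}.
\]
The second comes from (H1). The Cauchy--Schwarz inequality and summation over $n$ give \eqref{barron}.

The code word of $\rho$ has three parts.

\emph{Location.} List the cubes of the grid $\eta\mathbb Z^d$ that meet $S^{-1}(\Bc)$. By Lemma~\ref{reg}(d) there are at most $C\eta^{2-K}$ of them, and each costs $CL$ bits.

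\emph{Low frequencies.} The derivatives of order $l$ of the sum over $|k|\le1/\eta$ are at most $C\eta^{-l}$. On a listed cube, its Taylor polynomial of degree $CL$ is therefore accurate to $\delta$. After rescaling the cube to unit size, this polynomial has $CL^d$ bounded coefficients. Store each with $CL$ bits.

\emph{High frequencies.} The terms with $|k|>1/\delta$ total at most $C\delta$ and are dropped. Let $\mu\le C\eta^{s+3/2}$ be the sum of $|c_k|$ over $1/\eta<|k|\le1/\delta$. If $\mu>0$, draw $n=\lceil\eta^{2-K}L\rceil$ of these frequencies independently with probabilities $|c_k|/\mu$, and average the terms $\mu(c_k/|c_k|)e^{\mathrm i\ip kh}$. The average and its expectation are both $C/\delta$-Lipschitz. Hoeffding's inequality on a grid of mesh $\delta^2$ shows that some draw has uniform error at most
\[
C\mu\sqrt{L/n}+C\delta\le C\delta.
\]
Store $\mu$ and the frequencies and phases of this draw, with $CL$ bits each.

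The word has at most $C\eta^{2-K}L^K$ bits and determines $\nabla W$ within $C\delta$ on the listed cubes. If $\rho$ and $\tilde\rho$ have the same word, these cubes cover both trading boundaries. Lemma~\ref{stab} then gives $A(x,\tilde y(x))\le C\delta^2$. Choose $\eta$ with $\delta^2=c\eps$, so that $\eta^{2-K}\le C\eps^{-\alpha}$, and apply Lemma~\ref{search}. \qed

\subsection{Lower bound}

\noindent\textbf{Proof of item 3.} The index $0$ refers to the Gaussian market $\rho_0$. By \eqref{conv}, $w_0$ is $C^\infty$ on the open orthant, and $\nabla w_0$ is an injective local diffeomorphism. Its range meets $\Cc\setminus\{0\}$ in a nonempty relatively open set. This set is also relatively closed, by homogeneity and because $\nabla w_0(Y)\in\Cc$ forces $Y/|Y|_1\in\Oc$. By connectedness, the range contains $\Cc\setminus\{0\}$. Write $Y^*=(\nabla w_0)^{-1}$.

\medskip\noindent\textbf{Step 1: a curved kink in the gradient of the value function.}
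Let
\[
z(t)=(t,1+\xi,1-\xi,\dots,1-\xi),\qquad t^\circ=1-\xi,\qquad z^\circ=z(t^\circ),\qquad Y^\circ=Y^*(z^\circ).
\]
Since $K\ge3$, there are positive vectors $X^\circ$ with
\begin{equation}\label{Xo}
X_1^\circ=Y_1^\circ,\qquad X_2^\circ<Y_2^\circ,\qquad X_k^\circ>Y_k^\circ\ \ (k\ge3),\qquad\ip{z^\circ}{X^\circ}=1.
\end{equation}
By \eqref{kkt}, $Y_0(X^\circ)=Y^\circ$. For $X$ near $X^\circ$, the optimal trade still buys asset 2 and sells assets $3,\dots,K$. Hence $\nabla v_0(X)$ is a multiple of $z(t)$, with $t\ge t^\circ$ close to $t^\circ$.

Inequality \eqref{expc} holds for $w_0$ too, so $w_0(Y^*(z))=\max_Y[w_0(Y)-\ln\ip zY]$. Thus $v_0(X)\le\ln\ip zX+w_0(Y^*(z))$ for nonzero $z\in\Cc$, with equality when $z$ is a multiple of $\nabla v_0(X)$. Locally, therefore,
\[
v_0(X)=\min_{t\ge t^\circ}\Psi(t,X),\qquad\Psi(t,X)=\ln\ip{z(t)}X+w_0(Y^*(z(t))).
\]
The envelope theorem gives $\partial_t\Psi=X_1/\ip{z(t)}X-Y_1^*(z(t))$, which vanishes at $(t^\circ,X^\circ)$. With $H=-\nabla^2w_0(Y^\circ)$, we have at that point
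\[
\partial_t^2\Psi=(H^{-1})_{11}-(Y_1^\circ)^2>0.
\]
Indeed, homogeneity gives $HY^\circ=z^\circ$ and $\ip{HY^\circ}{Y^\circ}=1$. The Cauchy--Schwarz inequality is strict because $z^\circ$ is not parallel to the basis vector $e_1$.

So $\Psi(\cdot,X)$ has a smooth unconstrained local minimizer $t(X)$. The difference $t(X)-t^\circ$ is a smooth positive multiple of $-\partial_t\Psi(t^\circ,X)$. Write $X$ as a multiple of $(e^{u},1)$, with $u=(u_1,u')\in\R\times\R^{K-2}$. Since $z_1^\circ Y_1^\circ<1$, the function $-\partial_t\Psi(t^\circ,X)$ is in turn a smooth positive multiple of
\[
\ell(u)=\gamma(u')-u_1,\qquad\gamma(u')=\text{const}+\ln\Big(z_K^\circ+\sum_{j=2}^dz_j^\circ e^{u_j}\Big).
\]
Taylor's formula at $t(X)$ now shows that, near the point $u^\circ$ corresponding to $X^\circ$,
\begin{equation}\label{kink}
V_0=V^\flat-b\,\ell_+^2,\qquad\text{with $V^\flat$, $b$ smooth and $b>0$.}
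\end{equation}
Note that $|\nabla\gamma|\le1$, $\partial\gamma/\partial u_2>0$, and $\nabla^2\gamma$ is positive definite.

\medskip\noindent\textbf{Step 2: a piece of the trading boundary.}
The trade $e=e_1-\kappa e_2\in\Cc^\circ$ buys asset 1 with asset 2. Consider the allocations $y$ for which $p=\nabla w_0(y)$ satisfies $p_1=\kappa p_2$ and $p_2<p_k<p_1$ for $k\ge3$. Since $e^T\nabla^2w_0e<0$, they form a nonempty smooth hypersurface of $\Sk$, and $e$ is transversal to the cone over it. Let $\Mc$ be a small closed coordinate disk in this hypersurface. Its dimension is $K-2$.

As $X^\circ$ varies in \eqref{Xo}, the component $u'$ of $u^\circ$ fills an open set. The vectors $\nabla\ell=(-1,\nabla\gamma(u'))$ are pairwise nonparallel. We can therefore choose $u^\circ$ so that $\nabla\ell(u^\circ)$ is not normal to $S^{-1}(\Mc)$ at its center. Shrink $\Mc$, and choose a small neighborhood $\mathcal N$ of $u^\circ$ on which \eqref{kink} holds. Then, whenever $S^{-1}(\Mc)+r$ meets $\mathcal N$, the function $h\mapsto\ell(h+r)$ on $S^{-1}(\Mc)$ has a partial derivative bounded away from zero in the chart.

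For small $\eta$ pick $\eta$-separated points $h_1,\dots,h_N$ in the inner half of $S^{-1}(\Mc)$, with $N\asymp\eta^{2-K}$. The last property gives, for every $r$,
\begin{equation}\label{count}
\#\{i:\ h_i+r\in\mathcal N,\ |\ell(h_i+r)|\le4\eta\}\le C\eta^{3-K}.
\end{equation}

\medskip\noindent\textbf{Step 3: perturbations that focus on one point.}
Take $\vartheta\in C_c^\infty((-\frac12,\frac12))$ with $\vartheta^{(K-2)}(0)=1$. Take a smooth $\chi\ge0$, not identically zero, with small support around the $u'$-component of $u^\circ$. Put
\[
\varphi(u)=\chi(u')\,\vartheta^{(K)}(\ell(u)/\eta),\qquad\psi=D^3\varphi,\qquad DG(u):=G(u)-G(u_1+\eta,u').
\]
For small $\eta$, $\psi$ is supported well inside $\mathcal N$, in the strip $|\ell|\le4\eta$. It has the form $\chi(u')\psi_1(\ell/\eta)$, where
\[
\int\psi_1=\int t\,\psi_1(t)\,dt=0,\qquad\int t_+\psi_1(t)\,dt=1.
\]

The translates $\varphi(h_i+\cdot)$ are almost orthogonal. To see this, integrate first in $u_1$:
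\[
I(a):=\int\varphi(u)\varphi(u+a)\,du=\eta\int\chi(u')\chi(u'+a')\,\vartheta_1^{(K)}\big(\omega_a(u')/\eta\big)\,du'.
\]
Here $\omega_a(u')=\gamma(u'+a')-\gamma(u')-a_1$, and $\vartheta_1(t)=\int\vartheta^{(K)}(\tau)\vartheta(\tau+t)\,d\tau$ is supported in $[-1,1]$. So $|I(a)|\le C\eta$, and $I(a)=0$ if $|a_1|>|a'|+\eta$. On the support of the integrand, the derivative of $\omega_a$ in the direction $a'/|a'|$ is at least $c|a'|$, by the convexity of $\gamma$. All its derivatives of positive order are $O(|a'|)$. Integrating by parts $K$ times in that direction gives $|I(a)|\le C\eta(\eta/|a'|)^K$. Altogether,
\[
|I(a)|\le C\eta(1+|a|/\eta)^{-K}.
\]
Since $K>d$, the Gram matrix of the translates has absolute row sums at most $C\eta$. Hence
\begin{equation}\label{bessel}
\sum_i\Big|\int G(r)\varphi(h_i+r)\,dr\Big|^2\le C\eta\|G\|_2^2,
\end{equation}
where the norm is taken on a fixed bounded set.

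Define $\Phi(a)=\int V_0(a+u)\psi(u)\,du$. By \eqref{besov}, on bounded sets, the third differences of step $\eta$ of $V_0$ and of $\nabla V_0$ have $L^2$ norms $O(\eta^{5/2})$ and $O(\eta^{3/2})$. Move $D^3$ onto $V_0$ and use \eqref{bessel}. For all $h\in Q$,
\begin{equation}\label{rows}
\sum_i\Phi(h-h_i)^2\le C\eta^6,\qquad\sum_i|\nabla\Phi(h-h_i)|^2\le C\eta^4.
\end{equation}
On the other hand, insert \eqref{kink}, use the variables $(\ell,u')$, and expand in $\ell$:
\[
\nabla\Phi(0)=-2\eta^2\int\chi(u')\,(b\nabla\ell)|_{\ell=0}\,du'+O(\eta^3).
\]
In softmax coordinates, the direction $e$ at $y$ is $e^\sharp(y)=(1/y_1,-\kappa/y_2,0,\dots,0)$. Thus $\ip{\nabla\ell}{e^\sharp(y)}\le-1$. Also $|\nabla^2\Phi|\le C\|\psi\|_1\le C\eta$. So there is $c_0\in(0,\frac12)$ such that
\begin{equation}\label{diag}
\ip{\nabla\Phi(a)}{e^\sharp(y)}\ge c\eta^2\qquad\text{for }|a|\le c_0\eta,\ y\in\Mc.
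\end{equation}

\medskip\noindent\textbf{Step 4: the hard markets.}
Put $L=\ln(1/\eta)$ and $\delta=\eta^{s+(K+1)/2}L^{-2}$. For $\sigma\in\{-1,1\}^N$, define
\begin{align*}
\rho_\sigma(r)&=\rho_0(r)+\delta\eta^{-2}\sum_i\sigma_i\psi(h_i+r),\\
P_\sigma(h)&=\int V_0(h+r)(\rho_\sigma-\rho_0)(r)\,dr=\delta\eta^{-2}\sum_i\sigma_i\Phi(h-h_i).
\end{align*}
The difference $\rho_\sigma-\rho_0$ has integral zero and support in a fixed compact set.

Let $\Mc_i$ be the set of $y\in\Mc$ with $|S^{-1}(y)-h_i|\le c_0\eta$. These sets are disjoint and have area $\asymp1/N$. Let $G_{ij}$ be the average over $y=S(h)\in\Mc_i$ of
\[
\delta\eta^{-2}\,\frac{\ip{\nabla\Phi(h-h_j)}{e^\sharp(y)}}{-e^T\nabla^2w_0(y)e}.
\]
By \eqref{diag} and \eqref{rows}, $G_{ii}\ge c_1\delta$ and $\sum_jG_{ij}^2\le C\delta^2$. Call $\sigma$ \emph{good} if
\begin{equation}\label{good}
\begin{gathered}
\|\rho_\sigma-\rho_0\|_{C^s}\le CL^{-3/2},\qquad\sup_Q|P_\sigma|\le C\eta\delta\sqrt L,\\
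\sup_Q|\nabla P_\sigma|\le C\delta\sqrt L,\qquad\ip\sigma{G\sigma}\ge c_1N\delta/2.
\end{gathered}
\end{equation}
For large $C$ and small $\eta$, at least half of all $\sigma$ are good. For the first three conditions, apply Hoeffding's inequality to independent random signs, using \eqref{count} and \eqref{rows}. The functions involved have Lipschitz constants polynomial in $1/\eta$, so a union bound over a grid of polynomial size suffices. For the fourth, $\ip\sigma{G\sigma}$ has mean at least $c_1N\delta$ and variance at most $2\sum G_{ij}^2\le CN\delta^2$.

Let $\sigma$ be good. Since $B_0<B$, for small $\eta$ the function $\rho_\sigma$ is a density in $\mathcal U$ satisfying (H1). Let $w_\sigma$ be its restricted solution. As $T_{\rho_\sigma}w_0-T_{\rho_0}w_0=P_\sigma\circ S^{-1}$, \eqref{doeb} gives
\[
\osc(V_\sigma-V_0)\le\osc_\Oc(w_\sigma-w_0)\le C\eta\delta\sqrt L.
\]
By Lemma~\ref{reg}(e) for $\rho_0$, the maximizers for $w_\sigma$ are uniformly close to $y_0(x)$, whose weights are at least $1/B_0$. Lemma~\ref{restr} yields $\rho_\sigma\in\Pc$.

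\medskip\noindent\textbf{Step 5: displacement of the boundary.}
Up to a constant,
\[
W_\sigma-W_0=P_\sigma+\int(V_\sigma-V_0)(\cdot+r)\rho_0(r)\,dr+\int(V_\sigma-V_0)(\cdot+r)(\rho_\sigma-\rho_0)(r)\,dr.
\]
Putting the derivative on $\rho_0$ bounds the gradient of the first integral by $C\eta\delta\sqrt L$. By \eqref{st} and \eqref{good}, the gradient of the second is at most $CL^{-3/2}\sup_Q|\nabla(W_\sigma-W_0)|$. Absorbing this term, we obtain
\begin{equation}\label{lin}
\sup_Q|\nabla(W_\sigma-W_0)|\le C\delta\sqrt L,\qquad\sup_Q|\nabla(W_\sigma-W_0-P_\sigma)|\le C\delta/L.
\end{equation}

Fix a small constant $\lambda_0>0$. For $y\in\Mc$ and $\lambda\in[\lambda_0,2\lambda_0]$, let $x(y,\lambda)$ be the allocation proportional to $y-\lambda e$. By transversality, and because $\Mc$ is small, $(y,\lambda)\mapsto x(y,\lambda)$ is a diffeomorphism onto a compact subset of $\mathring\Sk$.

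By \eqref{lin} and strong concavity, the equation $\ip{\nabla w_\sigma(y+\zeta e)}e=0$ has a root with $|\zeta|\le C\delta\sqrt L$. The strict inequalities of Step 2 persist at that point, and $\lambda+\zeta>0$. So \eqref{kkt} gives $Y_\sigma(y-\lambda e)=y+\zeta e$. After normalization,
\[
y_\sigma(x(y,\lambda))=y+\zeta_\sigma(y)\,e_y,\qquad e_y=e+(\kappa-1)y\ne0,\qquad\zeta_\sigma(y)=\frac\zeta{1+(1-\kappa)\zeta}.
\]
Now expand the equation for $\zeta$. Use \eqref{lin}, and the bound $|\nabla^2P_\sigma|\le CL^{-3/2}$ that follows from $|\nabla^2V_0|\le C$. For $y=S(h)$ this gives
\[
\zeta_\sigma(y)=\frac{\ip{\nabla P_\sigma(h)}{e^\sharp(y)}}{-e^T\nabla^2w_0(y)e}+O(\delta/L).
\]
Hence the average of $\zeta_\sigma$ over $\Mc_i$ is $(G\sigma)_i+O(\delta/L)$. Also $|(G\sigma)_i|\le C_1\delta\sqrt L$ by \eqref{good}.

\medskip\noindent\textbf{Step 6: one decision rule serves few markets.}
Let $\Oc'$ be the set of allocations with all weights at least $1/(2B)$. Choose a ball $\mathcal R\subset\R^d$ containing every $r$ for which $\pi\circ f=x(y,\lambda)$ for some $\pi\in\Oc'$ and some $(y,\lambda)$. A \emph{response} is a pair $(\pi,\beta)$, where $\pi\in\Sk$ and $\beta:\mathcal R\to\Sk$ is measurable. Its error in the market $\rho_\sigma$ is
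\[
\mathcal E_\sigma(\pi,\beta)=\Big(\int_{\mathcal R}|\beta(r)-y_\sigma(\pi\circ f)|^2\,dr\Big)^{1/2}.
\]
By Lemma~\ref{reg}(b), $\mathcal E_\sigma$ is $C$-Lipschitz for the distance $|\pi-\pi'|+\|\beta-\beta'\|_{L^2(\mathcal R)}$.

We claim that there are $c_2,c_3>0$ such that, for each response with $\pi\in\Oc'$,
\begin{equation}\label{few}
2^{-N}\#\{\sigma\text{ good}:\ \mathcal E_\sigma(\pi,\beta)\le c_2\delta\}\le e^{-c_3N/L}.
\end{equation}
Regard $\beta$ as a function of $x=\pi\circ f$. Let $z_i$ be the average of $\ip{\beta(x(y,\lambda))-y}{e_y}/|e_y|^2$ over $\Mc_i\times[\lambda_0,2\lambda_0]$, clipped to $[-C_1\delta\sqrt L,C_1\delta\sqrt L]$. The vector $z$ does not depend on $\sigma$. Step 5 and Jensen's inequality give, for good $\sigma$,
\[
|z-G\sigma|\le C\sqrt N\,(\mathcal E_\sigma+\delta/L).
\]
If $\mathcal E_\sigma\le c_2\delta$, with $c_2$ and $\eta$ small, this is at most $c_1\sqrt N\delta/4$. Then \eqref{good} gives $\ip\sigma z\ge c_1N\delta/4$. Since $|z|^2\le C_1^2N\delta^2L$, Hoeffding's inequality proves \eqref{few}.

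\medskip\noindent\textbf{Step 7: conclusion.}
At date $t$, the past and the seed determine a response of the algorithm: $\pi=\pi_t$, and $\beta(r)$ is the allocation $\pi_{t+1}$ chosen if $r_t=r$. We use only the following property.
\begin{itemize}
\item[($*$)] For each date and seed, the possible responses can be split into at most $2^m$ classes of diameter at most $\eps$.
\end{itemize}
An algorithm with $m$ bits satisfies ($*$), since it has at most $2^m$ responses at each date.

Suppose that $m\le c_3N/(2L)$ and $\eps\le\delta^2$, with $\eta$ small. Fix a date $t\ge2$ and a seed. From each class containing a response with $\pi\in\Oc'$, select one such response, and apply \eqref{few} to it. By a union bound and the Lipschitz property of $\mathcal E_\sigma$, at least half of the good $\sigma$ have $\mathcal E_\sigma\ge c_2\delta/2$ for \emph{every} possible response with $\pi\in\Oc'$.

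Take such a $\sigma$ and use Lemma~\ref{reg}(e). If $\pi_t\in\Oc'$, the conditional mean of $A_\sigma(x_t,\pi_{t+1})$ is at least $c\delta^2$, because $\rho_\sigma\ge c$ on $\mathcal R$. If $\pi_t\notin\Oc'$, then $A_\sigma(x_{t-1},\pi_t)\ge c$, because optimal allocations lie in $\Oc$. Averaging over the good $\sigma$ and then over the seed,
\[
\frac1{\#\{\text{good }\sigma\}}\sum_{\sigma\text{ good}}\E_\sigma\big[A_\sigma(x_{t-1},\pi_t)+A_\sigma(x_t,\pi_{t+1})\big]\ge c\delta^2\qquad(t\ge2).
\]
There are finitely many $\sigma$. By \eqref{loss}, the loss in some market $\rho_\sigma\in\Pc\cap\mathcal U$ is at least $c_4\delta^2$, where we may take $c_4\le1$.

Given a small $\eps$, choose $\eta$ with $c_4\delta^2=2\eps$. Then $\eta^{K+1+2s}\asymp\eps L^4$ and $L\asymp\ln(1/\eps)$. Any algorithm satisfying ($*$) with loss at most $\eps$ on $\Pc\cap\mathcal U$ must have
\[
m>\frac{c_3N}{2L}\ge\frac{c\,(\eps L^4)^{-\alpha}}L\ge c\,\eps^{-\alpha}\ln^{-5}(1/\eps).
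\]
This completes the proof of Theorem~\ref{main}. \qed

\section{Consequences and discussion}\label{sec:disc}

Gradient methods are usually described with real parameters. Step 7 covers them too, whatever the rule used to train the parameters.

\begin{corollary}\label{cor}
Take the setting of Theorem~\ref{main}, item 3, and the ball $\mathcal R$ of Step 6. Suppose that
\[
\pi_t=a_t(\theta_t),\qquad\pi_{t+1}=\beta_t(\theta_t,r_t),
\]
where $\theta_t\in\Theta\subset[-1,1]^n$ is any measurable function of the past. Suppose that $a_t$ and $\beta_t(\cdot,r)$ are $\Lambda$-Lipschitz for the maximum norm, for all $t$ and all $r\in\mathcal R$, with $\Lambda\ge1$. If $\eps$ is small and the loss is at most $\eps$ on $\Pc\cap\mathcal U$, then
\[
n\ln(\Lambda/\eps)\ge c\,\eps^{-\alpha}\ln^{-5}(1/\eps).
\]
In particular, every such algorithm has positive loss in some market of $\Pc\cap\mathcal U$.
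\end{corollary}

\begin{proof}
Cut $[-1,1]^n$ into cubes of side $\eps/(C\Lambda)$. Then ($*$) holds with $m\le Cn\ln(\Lambda/\eps)$, and Step 7 applies. For fixed $n$ and $\Lambda$, the inequality fails as $\eps\to0$.
\end{proof}

For Onflow one can take $\theta_t=\pi_t$. Written in terms of the allocation, its regularized flow has a smooth vector field on the closed simplex, uniformly for $r\in\mathcal R$. The corollary therefore applies for any fixed positive regularization parameter and any bounded sequence of integration times. It also applies after adding finitely many moment estimates, band widths or network weights, as long as the state stays bounded and the decisions stay uniformly Lipschitz. So if optimality means the best growth net of fees, an extension of the convergence result of Turinici and Brugi\`ere to positive fees and all of $\Pc$ is impossible for $K\ge3$.

\begin{remark}
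The function $\psi$ integrates to zero against polynomials in $u_1$ of degree at most $K+2$. Hence the log-returns of all the hard markets have the same moments up to order four as $\rho_0$. They also have the same tails. Neither skewness nor kurtosis reveals the difficulty.
\end{remark}

\begin{remark}
For $s=1$, the exponent $\alpha$ equals $1/6$ with three assets and $8/13$ with ten. For every fixed $s$ it is positive when $K\ge3$, and it tends to one as $K\to\infty$. It does not depend on the level of the fee, although the constants do.
\end{remark}

\section{Conclusion}\label{sec:concl}

On the class of markets considered here, positive fees, a third asset and non-Gaussian returns together change the nature of online allocation. If any one of the three is absent, a number of bits logarithmic in $1/\eps$ is enough. If all are present, the investor has to remember a hypersurface, and this takes $\eps^{-(K-2)/(K+1+2s)}$ bits up to logarithmic factors.

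The study has several limits. It assumes independent returns and an optimal policy that holds every asset. It is asymptotic in $\eps$ at fixed $K$ and $\xi$, and it does not estimate the size of the loss on market data. The algorithm that attains the exponent searches an exponentially long list. Reaching the same memory with polynomial learning time remains open.

\end{document}
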